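# The Label Complexity of Descriptor Selection: Certified Mahalanobis Scores for Persistence-Landmark Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to one logarithmic factor, how many labels are needed to choose a descriptor for a persistence-based linear classifier. Descriptors are compared by their *margin advantage*, which is one minus the least hinge risk attainable at margin $\gamma$. Let $R$ be the embedding radius and put $D=2R^2/\gamma^2$.

*(i)* A cross-fitted Mahalanobis statistic gives an upper confidence bound on the advantage, valid for every distribution and every embedding dimension. On a blind descriptor the bound has a closed form and decays at rate $(R/\gamma)^{2/3}/\sqrt m$ in the sample size $m$, up to a logarithm. The margin bound decays at rate $(R/\gamma)/\sqrt m$.

*(ii)* If some descriptor in a pool has advantage at least $\alpha$, ranking by the confidence bound finds one with advantage above $\kappa\alpha$ from
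$$\widetilde O\!\left(\frac{D^{2/3}+\kappa D}{(1-\kappa)^2\alpha^2}\right)$$
labels. The rule uses only convex programs and is told neither $\alpha$ nor $\kappa$.

*(iii)* Every rule needs this many labels, up to the logarithm, for every $\kappa\in[0,1)$. The lower bound already holds for two descriptors and three-point diagrams under the summation landmark embedding.

**Keywords:** persistent homology; landmark embedding; descriptor selection; Mahalanobis margin; minimax lower bound; tolerant testing.

## 1 Introduction

A persistence-based classifier starts with the choice of a *descriptor*, the filtration that turns a graph or point cloud into a persistence diagram. The diagram is then embedded in a Euclidean space and passed to a linear classifier. Information missed by the descriptor cannot be recovered at a later stage. The usual way to choose is to train one classifier per candidate and compare them.

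Majhi, Mitra, Virk and Bagchi (2026a) ask whether descriptors can be ranked directly from training labels. Their pipeline, PLACE, scores each candidate by the Mahalanobis distance between its empirical class means under Ledoit–Wolf shrinkage. This score correlates with support vector machine (SVM) accuracy on most of their benchmarks. They leave open its statistical theory, and they do not prove that any of their scores orders descriptors as the classifier would.

These questions are part of a more basic one. *How many labels does it take to find a descriptor that is useful to the SVM?* The margin bound shows that order $D/\alpha^2$ labels suffice to compare hinge risks at resolution $\alpha$. That is also the cost of training. A selection rule saves labels only if it works at sample sizes where the SVM can still fit pure noise.

This paper gives such a rule and shows that it is optimal up to a logarithm. Suppose the best descriptor has advantage at least $\alpha$, and we want one with advantage above $\kappa\alpha$. The number of labels required is
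$$\Psi(D,\alpha,\kappa):=\frac{D^{2/3}+\kappa D}{(1-\kappa)^2\alpha^2},\tag{1.1}$$
up to that logarithm. Thus, for $D^{-1/3}\le\kappa\le1/2$, securing a fraction $\kappa$ of the best advantage costs a fraction $\kappa$ of the training budget. For smaller $\kappa$ the cost stays at $D^{2/3}/\alpha^2$, which is the price of avoiding a blind descriptor.

### 1.1 Our Contribution and Organization

Section 2 defines the margin advantage and explains why the plug-in Mahalanobis score has no dimension-free guarantee. We then prove three results.

*(i)* An explicit upper confidence bound on the advantage (Theorem 3.1, Section 3). Its closed form consists of a cross-fitted Mahalanobis margin and a check that no training point has a large discriminant score. Its general form first removes a sparse combination of training points.

*(ii)* A selection rule that attains (1.1), up to a logarithm, simultaneously for all $\alpha$ and $\kappa$ (Theorem 4.1, Section 4). It applies to any bounded vectorization.

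*(iii)* A lower bound of order (1.1), with no logarithmic loss, on persistence diagrams under the PLACE embedding (Theorem 5.1, Section 5). The term $D^{2/3}$ comes from a sparse detection problem. The term $\kappa D$ comes from a secret-sharing scheme whose decoder is an SVM of linear size.

Appendix A states the standard inequalities we use.

### 1.2 Related Work

**Descriptor selection.** Zhao and Wang (2019) raised the problem of using several descriptors effectively. Majhi et al. (2026a) prove that an isotropic surrogate score recovers its own population maximizer. Majhi et al. (2026b) use a Mahalanobis selector for multiparameter persistence and report that it can fail when the regularization is too weak. We measure a selector against the optimal hinge risk itself.

**Estimating learnability.** Kong and Valiant (2018) estimate the best linear risk from a sublinear sample. Their classification results assume Gaussian features and logistic labels. Without distributional assumptions, testing linear separability is as costly as learning (Blais et al., 2021, up to a logarithm; Chen et al., 2026). To our knowledge, no polynomial saving over the margin bound was known for comparing optimal hinge risks under arbitrary bounded feature distributions.

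**Two-sample testing.** For one-hot features on at most $D/2$ symbols, the advantage is the total variation distance between two balanced classes. Selection then corresponds to closeness testing (Chan et al., 2014) and its tolerant version (Canonne et al., 2022). Table 1 shows that arbitrary features cost the same, up to logarithms, at constant $\alpha$, and can cost more as $\alpha\to0$.

| Source | Features | Range | Labels, up to logarithms |
|---|---|---|---|
| Margin bound | bounded | $\kappa<1$ | $D/((1-\kappa)\alpha)^2$, upper bound |
| Chan et al. (2014) | one-hot | $\kappa=0$ | $D^{2/3}/\alpha^{4/3}+D^{1/2}/\alpha^2$ |
| Canonne et al. (2022) | one-hot | $\kappa$ below a constant | the previous row plus $D(\kappa/\alpha+\kappa^2/\alpha^2)$ |
| **This paper** | bounded | $\kappa<1$ | $(D^{2/3}+\kappa D)/((1-\kappa)\alpha)^2$ |

*Table 1. Separating advantage at least $\alpha$ from advantage at most $\kappa\alpha$.*

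**Ideas we build on.** Regularized Fisher statistics for two-sample testing are due to Harchaoui et al. (2008), with a minimax theory under smoothness assumptions in Hagrass et al. (2024). Our ridge matrix plays the role of flattening in Diakonikolas and Kane (2016). Pairing a quadratic statistic with a maximum is familiar from sparse detection, as is our second-moment lower bound (Baraud, 2002). Lemma 2.1 is a population form of SVM duality (Bennett and Bredensteiner, 2000). Section 5.3 uses polynomial secret sharing (Shamir, 1979; Blakley and Meadows, 1985) and the linear-programming form of dynamic programming (Martin et al., 1990).

## 2 Landmark Embedding and Margin Advantage

A persistence diagram $A$ is a finite multiset of points $(b,d)$ with $0\le b<d\le L$. At scale $r$, the landmarks of Mitra and Virk (2024) are the points $(ir,jr)\in[0,L]^2$ with $i$ odd, $j$ even and $j\ge i+3$, together with the diagonal. The single-scale PLACE embedding has one coordinate per landmark $p$:
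$$\Phi_p(A)=2^{-3/2}\sum_{x\in A}\Big(\tfrac{3r}{2}-d_{\mathcal B}(p,x)\Big)_+ .\tag{2.1}$$
Here $d_{\mathcal B}$ is the bottleneck distance between one-point diagrams. If $x=(b,d)$ has $d-b\ge3r$, it contributes nothing to the diagonal coordinate, and $d_{\mathcal B}(p,x)$ may be replaced by $\|p-x\|_\infty$ in the other coordinates.

Our lower bound uses (2.1). Our upper bounds allow any map $\Phi$ into any $\mathbb R^\ell$ with a known bound $\|\Phi(A)\|\le R$, including the multiscale embedding.

**Notation.** Labels are $Y\in\{\pm1\}$. The letters $c,C$ denote positive universal constants that may change from line to line. For a positive definite matrix $H$, write $\|y\|_H^2=y^\top Hy$. The *signed feature* of a labelled diagram is
$$z=\frac{Y}{\sqrt2}\big(\Phi(A)/R,\;1\big),\qquad \|z\|\le1 .$$
An affine score at margin $\gamma$ is $(\langle v,\Phi(A)\rangle+v_0R)/\gamma$ with $\|v\|^2+v_0^2\le1$. Its product with $Y$ is $\langle w,z\rangle$ for some $w$ with $\|w\|^2\le D=2R^2/\gamma^2$. We assume $D\ge1$.

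**Definition 2.1 (Margin advantage).** The margin advantage of the law $P$ of $z$ is
$$a=a_D(P):=\max_{\|w\|^2\le D}\mathbb E\min\{1,\langle w,z\rangle\}\in[0,1].$$

The optimal hinge risk is $1-a$, and $a=1$ means separability at margin $\gamma$. Some affine classifier always has accuracy at least $(1+a)/2$: threshold the optimal score at a uniform point of $[-1,1]$ and average.

For balanced classes whose embedded means are at distance $\Delta$, we have $\|\mathbb Ez\|=\Delta/(2\sqrt2R)$. Since $\|\mathbb Ez\|\le a\le\sqrt D\,\|\mathbb Ez\|$, the advantage vanishes exactly when $\Delta=0$. We call a descriptor with $a=0$ *blind*.

**Lemma 2.1 (Trimming duality).** With the minimum taken over measurable functions $\omega$ with values in $[0,1]$,
$$a=\min_\omega\Big\{\mathbb E[1-\omega(z)]+\sqrt D\,\big\|\mathbb E[\omega(z)z]\big\|\Big\}.$$

*Proof.* We have $\min\{1,u\}=\min_{\omega\in[0,1]}(1-\omega+\omega u)$. The functional $\mathbb E[1-\omega+\omega\langle w,z\rangle]$ is affine and continuous in each argument. The ball of vectors $w$ is compact, and the set of functions $\omega$ is convex and weakly compact in $L^2(P)$. The minimax theorem applies. ∎

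**Definition 2.2 (Selection problem).** A finite pool $\mathcal F$ of descriptors assigns diagrams $(A^f)_{f\in\mathcal F}$ to each labelled object. Let $a_f$ be the advantage of descriptor $f$, at a common value of $D$. A rule observes i.i.d. labelled objects and returns $\hat f\in\mathcal F$. It *solves $(\alpha,\kappa)$-selection with confidence $1-\delta$* if
$$\mathbb P(a_{\hat f}>\kappa\alpha)\ge1-\delta\quad\text{whenever}\quad\max_fa_f\ge\alpha .$$

**Remark 2.1 (Why the plug-in score must change).** Let $A$ be a single point placed at a uniformly random off-diagonal landmark, independently of a balanced label. This descriptor is blind. Put $R=\|\Phi(A)\|$.

If $\ell\gg m^2$, then with high probability the $m$ training vectors are orthogonal. The difference of the empirical class means has squared norm at least $4R^2/m$ and lies in the kernel of the within-class covariance $\hat\Sigma$. Under any shrinkage $(1-s)\hat\Sigma+s(\operatorname{tr}\hat\Sigma/\ell)I$ with $s\in(0,1]$, the squared plug-in margin is therefore at least $4\ell/m$. At every sample size, a blind descriptor can receive an arbitrarily high score.

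## 3 Certified Descriptor Scores

Split $4m$ signed features into folds $I_1,\dots,I_4$ of size $m$. Let $U_k=\sum_{j\in I_k}z_j$, and let $Z$ be the matrix with columns $z_j$, $j\in I_1\cup I_2$. For $\delta\in(0,1)$ put
$$\Lambda=\log(100m^2/\delta),\qquad \varepsilon_0=D^{1/3}\sqrt{\Lambda/m}.$$
A *resolution* is a number $\varepsilon=2^{-i}$ in $[\varepsilon_0,1/2]$. There are fewer than $m$ resolutions, and each satisfies
$$\Lambda/m\le\sqrt D\,\Lambda/m\le\varepsilon^2\le1/4.\tag{3.1}$$

### 3.1 The Two Certificates

Fix a resolution. For $k\in\{1,2\}$ and $\mathbf c\in\mathbb R^{2m}$ define
$$\lambda=\frac{9\Lambda}{\varepsilon^2},\qquad H_k=\lambda I+\sum_{j\in I_k}z_jz_j^\top,$$
$$M_k(\mathbf c)=(U_3-Z\mathbf c)^\top H_k^{-1}(U_4-Z\mathbf c)+4\varepsilon\|\mathbf c\|_1+21\varepsilon\sqrt{m\Lambda}.$$
The leading term of $M_k(0)$ is a squared Mahalanobis margin. It differs from the plug-in score in three ways. The two means come from different folds, the scatter matrix is uncentered, and the ridge does not depend on $\ell$.

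**Closed form.** For $j\in I_k$ let $s_j=z_j^\top H_k^{-1}U_{3-k}$ be the discriminant score of $z_j$. The resolution *passes* if $|s_j|\le\varepsilon$ for all $j\in I_1\cup I_2$. Let $\tilde a$ be the minimum of $1$ and of
$$\tilde a_\varepsilon=14\varepsilon+\frac{\lambda D}{\varepsilon m^2}\big(M_1(0)+M_2(0)\big)\tag{3.2}$$
over the resolutions that pass.

The construction rests on the identity
$$\sum_{j\in I_1\cup I_2}(1-s_j)z_j=\lambda\sum_{k=1}^2H_k^{-1}U_{3-k}.\tag{3.3}$$
When the scores are small, the left side is a slight reweighting of the sample, as in Lemma 2.1. The right side may have large norm. However, only its inner product with the *population* optimizer matters, and the Mahalanobis statistic controls that inner product.

**General form.** A descriptor with small positive advantage can have a few large scores, so we allow a sparse correction. For $\mathbf c_1,\mathbf c_2\in\mathbb R^{2m}$ put
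$$\xi=(1-\varepsilon)\lambda\sum_{k=1}^2H_k^{-1}(U_{3-k}-Z\mathbf c_k).$$
Minimizing over $\mathbf c_1,\mathbf c_2$ and $\omega\in[0,1]^{2m}$, define
$$\hat a_\varepsilon=12\varepsilon+\min\left\{\frac1{2m}\sum_j(1-\omega_j)+\frac{\sqrt D}{2m}\|Z\omega-\xi\|+\frac{\lambda D}{\varepsilon m^2}\sum_{k=1}^2M_k(\mathbf c_k)\right\}.\tag{3.4}$$
This is a convex program in $6m$ variables, and it depends on the data only through the Gram matrix.

Let $\hat a_{\rm emp}$ be the advantage of the empirical law of all $4m$ points, plus $2\sqrt{D\Lambda/m}$. The certificate is
$$\hat a=\min\big\{1,\ \hat a_{\rm emp},\ \min_\varepsilon\hat a_\varepsilon\big\}.$$

### 3.2 Concentration of the Cross-Fitted Margin

Write $\bar U=m\,\mathbb Ez$ and $N_k=U_k-\bar U$.

**Lemma 3.1 (Noise has small scores).** Let $H=\lambda I+\sum z_jz_j^\top$ be built from one fold, and let $N$ be the centered sum of another. If $y$ is a random vector such that $(y,H)$ is independent of the second fold, then with probability at least $1-3e^{-\Lambda}$,
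$$|y^\top H^{-1}N|\le3\sqrt\Lambda\,\|y\|_{H^{-1}}\le\varepsilon\|y\|.$$

*Proof.* Let $S=\mathbb Ezz^\top$, $\bar H=\lambda I+mS$ and $\zeta_j=\bar H^{-1/2}z_j$, so that $\|\zeta_j\|^2\le1/\lambda$. The matrices $X_j=\mathbb E\zeta_j\zeta_j^\top-\zeta_j\zeta_j^\top$ satisfy
$$X_j\preceq I/\lambda,\qquad \sum_j\mathbb EX_j^2\preceq W/\lambda,\qquad W:=m\bar H^{-1/2}S\bar H^{-1/2}.$$
Here $W\preceq I$ and $\operatorname{tr}W\le m$. Raise the top eigenvalue of $W$ to $1$ and apply Lemma A.2 at $t=1/2$. Since $\lambda\ge36\Lambda$, we obtain $\bar H\preceq2H$ except with probability $4(m+1)e^{-3\lambda/28}\le e^{-\Lambda}$.

Condition on $(y,H)$ with $\bar H\preceq2H$, and put $v=H^{-1}y$. Then $\langle v,N\rangle$ is a sum of independent centered terms. Their total variance is at most $v^\top\bar Hv\le2\|y\|_{H^{-1}}^2$, and each is bounded by $2\|v\|\le2\|y\|_{H^{-1}}/\sqrt\lambda$. Lemma A.1 gives the first inequality. The second follows from $H\succeq\lambda I$. ∎

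**Lemma 3.2 (Uniform control of the corrected margin).** Put $d_k(\mathbf c)=\|\bar U-Z\mathbf c\|_{H_k^{-1}}$. With probability at least $1-3(8m+7)e^{-\Lambda}$, for both $k$ and all $\mathbf c$,
$$\tfrac12d_k(\mathbf c)^2\le M_k(\mathbf c)\le\tfrac32d_k(\mathbf c)^2+8\varepsilon\|\mathbf c\|_1+42\varepsilon\sqrt{m\Lambda}.$$

*Proof.* The leading term of $M_k(\mathbf c)$ equals
$$d_k(\mathbf c)^2+(\bar U-Z\mathbf c)^\top H_k^{-1}(N_3+N_4)+N_3^\top H_k^{-1}N_4.\tag{3.5}$$
Let $\mathbf c^*$ minimize $d_k(\mathbf c)^2+4\varepsilon\|\mathbf c\|_1$. It depends only on the first two folds.

Apply Lemma 3.1 to $N_3$ and to $N_4$, with $y=\bar U-Z\mathbf c^*$ and with each column of $Z$. For every $\mathbf c$, the middle term of (3.5) then has absolute value at most
$$\begin{aligned}
6\sqrt\Lambda\,d_k(\mathbf c^*)+2\varepsilon\|\mathbf c-\mathbf c^*\|_1
&\le18\Lambda+\tfrac12d_k(\mathbf c^*)^2+2\varepsilon\|\mathbf c^*\|_1+2\varepsilon\|\mathbf c\|_1\\
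&\le18\Lambda+\tfrac12d_k(\mathbf c)^2+4\varepsilon\|\mathbf c\|_1 .
\end{aligned}$$
Lemma A.1 gives $\|N_3\|\le3\sqrt{m\Lambda}$. Lemma 3.1 with $y=N_3$ therefore bounds the absolute value of the last term of (3.5) by $3\varepsilon\sqrt{m\Lambda}$. Finally, $\Lambda\le\varepsilon\sqrt{m\Lambda}$ by (3.1). Both inequalities follow, and we have used $8m+7$ events. ∎

### 3.3 Validity and Rate

**Theorem 3.1 (Certified advantage).** For every law of $z$ on the unit ball, the following hold together with probability at least $1-\delta$.

(a) *(Validity.)* $a\le\hat a\le\tilde a$.

(b) *(Rate.)* $\hat a\le a+4\sqrt{D\Lambda/m}$, and
$$\hat a\le C\left[a+\Big(\frac{aD\Lambda}{m}\Big)^{1/3}+D^{1/3}\sqrt{\frac\Lambda m}\,\right].\tag{3.6}$$

(c) *(Blindness in closed form.)* If $a=0$, then $\tilde a\le CD^{1/3}\sqrt{\Lambda/m}$.

*Proof.* Lemma A.3 gives $a\le\hat a_{\rm emp}\le a+4\sqrt{D\Lambda/m}$ except with probability $2e^{-\Lambda}$. For each resolution we use Lemma 3.2 and $2m+6$ further events, each failing with probability at most $3e^{-\Lambda}$. The total failure probability is at most $100m^2e^{-\Lambda}=\delta$. Fix a resolution.

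*Step 1 (validity).* Let $w$ attain $a$, and put $\phi_j=\min\{1,\langle w,z_j\rangle\}\in[-\sqrt D,1]$. Since $\mathbb E\phi_j\ge0$, the negative part of $\phi_j$ has mean at most $1$. Hence $\mathbb E\phi_j^2\le1+\sqrt D\le2\sqrt D$. Lemma A.1 and (3.1) give
$$a\le2\varepsilon+\frac1{2m}\sum_{j\in I_1\cup I_2}\phi_j .$$
For any $\omega,\mathbf c_1,\mathbf c_2$, the inequality $\phi_j\le1-\omega_j+\omega_j\langle w,z_j\rangle$ yields
$$\sum_j\phi_j\le\sum_j(1-\omega_j)+\sqrt D\,\|Z\omega-\xi\|+\langle w,\xi\rangle .$$

The vector $w$ is deterministic. Lemma 3.1 and (3.1) therefore give
$$\lambda|w^\top H_k^{-1}N_{3-k}|\le\lambda\varepsilon\sqrt D\le9\varepsilon m .$$
By Cauchy–Schwarz, $\lambda|w^\top H_k^{-1}(\bar U-Z\mathbf c_k)|\le\sqrt{\lambda D}\,d_k(\mathbf c_k)$. The arithmetic–geometric mean inequality and Lemma 3.2 now give
$$\frac{\langle w,\xi\rangle}{2m}\le9\varepsilon+\sum_k\Big(\frac\varepsilon8+\frac{\lambda D\,d_k(\mathbf c_k)^2}{2\varepsilon m^2}\Big)\le10\varepsilon+\frac{\lambda D}{\varepsilon m^2}\sum_kM_k(\mathbf c_k).$$
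Thus $a\le\hat a_\varepsilon$.

If the resolution passes, take $\mathbf c_1=\mathbf c_2=0$ and $\omega_j=(1-\varepsilon)(1-s_j)\in[1-2\varepsilon,1]$. Then $Z\omega=\xi$ by (3.3), so $\hat a_\varepsilon\le\tilde a_\varepsilon$. This proves (a).

*Step 2 (marking the sample).* Let $\omega^*$ attain the minimum in Lemma 2.1. For the analysis only, independently *keep* each $z_j$ with probability $\omega^*(z_j)$, and *discard* it otherwise. Let $z_j'=z_j$ for kept points and $z_j'=0$ for discarded ones. These vectors are i.i.d. in the unit ball.

Define $U_k',H_k',\bar U'$ from the $z'_j$. Let $O_k\subset I_k$ be the set of discarded indices. A point is discarded with probability at most $a$, and
$$\|\bar U'\|\le ma/\sqrt D.\tag{3.7}$$
Lemma A.1 gives, for $k=1,2$,
$$|O_1|+|O_2|\le C(ma+\Lambda),\qquad\Big\|\sum_{j\in O_k}z_j-(\bar U-\bar U')\Big\|^2\le C\Lambda(ma+\Lambda).\tag{3.8}$$
Put
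$$\theta_k=(H_k')^{-1}(U_{3-k}'-\bar U'),\qquad t_j=\langle z_j,\theta_k\rangle\quad(j\in I_k).$$
Lemma 3.1, applied to the primed sample with $y=z_j$, gives $|t_j|\le\varepsilon$ for all $j\in I_1\cup I_2$.

*Step 3 (a feasible point).* Set $\omega_j=(1-\varepsilon)(1-t_j)$ on kept points and $\omega_j=0$ on discarded points. Let $\mathbf c_k$ equal $1$ on $O_{3-k}$, equal $-t_j$ at $j\in O_k$, and vanish elsewhere. By (3.8) and (3.1), the first term inside the minimum in (3.4) is at most $C(\varepsilon+a)$.

The equation $H_k'\theta_k=U_{3-k}'-\bar U'$ can be written in two ways:
$$U_{3-k}'-\sum_{j\in I_k\setminus O_k}t_jz_j=\lambda\theta_k+\bar U',\qquad U_{3-k}-Z\mathbf c_k=H_k\theta_k+\bar U'.$$
The first form computes $Z\omega$ and the second computes $\xi$. The terms $\lambda\theta_k$ cancel, leaving
$$Z\omega-\xi=(1-\varepsilon)\sum_k(I-\lambda H_k^{-1})\bar U'.$$
Since $0\preceq I-\lambda H_k^{-1}\preceq I$, the second term in (3.4) is at most $a$ by (3.7).

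For the third term, write
$$\bar U-Z\mathbf c_k=\bar U'+\Big(\bar U-\bar U'-\sum_{j\in O_{3-k}}z_j\Big)+\sum_{j\in O_k}t_jz_j .$$
Bound the first two summands in the $H_k^{-1}$ norm using (3.7), (3.8) and $H_k\succeq\lambda I$. If $Z_k$ holds the columns from fold $k$, then $Z_k^\top H_k^{-1}Z_k\preceq I$. So the last summand has squared $H_k^{-1}$ norm at most $\varepsilon^2|O_k|$. Altogether,
$$d_k(\mathbf c_k)^2\le C\Big[\frac{m^2a^2}{\lambda D}+\varepsilon^2(ma+\Lambda)\Big],\qquad\|\mathbf c_k\|_1\le C(ma+\Lambda).$$
Lemma 3.2 and $\Lambda\le\sqrt{m\Lambda}$ give
$$\frac{\lambda D}{\varepsilon m^2}M_k(\mathbf c_k)\le C\Big[\frac{a^2}\varepsilon+\frac{aD\Lambda}{\varepsilon^2m}+\frac{\varepsilon_0^3}{\varepsilon^2}\Big].\tag{3.9}$$

*Step 4 (choice of resolution).* Let $\varepsilon_*=\max\{\varepsilon_0,\ a,\ (aD\Lambda/m)^{1/3}\}$. If $\varepsilon_*>1/2$, then (3.6) and (c) follow from $\hat a,\tilde a\le1$. Otherwise some resolution lies in $[\varepsilon_*,2\varepsilon_*]$, and Step 3 gives $\hat a_\varepsilon\le C\varepsilon_*$ there. This proves (b).

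If $a=0$, nothing is discarded and $\bar U'=0$. Then $t_j=s_j$ and $\mathbf c_k=0$. The resolution passes, and (3.9) gives (c). ∎

## 4 Descriptor Selection

Compute $\hat a_f$ for each $f\in\mathcal F$, with $\delta/|\mathcal F|$ in place of $\delta$, and select
$$\hat f\in\arg\max_{f\in\mathcal F}\hat a_f.\tag{4.1}$$

**Theorem 4.1 (Selection rate).** Let $\alpha\in(0,1]$, $\kappa\in[0,1)$ and $\Psi=\Psi(D,\alpha,\kappa)$. Rule (4.1) solves $(\alpha,\kappa)$-selection with confidence $1-\delta$ whenever
$$m\ge C\,\Psi\log(2\Psi|\mathcal F|/\delta).$$
For $\kappa=0$, the same holds with the closed-form scores $\tilde a_f$.

*Proof.* With $\Lambda=\log(100m^2|\mathcal F|/\delta)$, the hypothesis ensures $m\ge K\Psi\Lambda$. The constant $K$ can be made as large as needed by increasing $C$. With probability at least $1-\delta$, Theorem 3.1 holds for every descriptor, so that
$$\hat a_{\hat f}\ge\max_fa_f\ge\alpha .$$
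Suppose $a_{\hat f}\le\kappa\alpha$, and let $C_1$ be the constant in (3.6).

If $\kappa\le1/(2C_1)$, then (3.6) gives
$$\alpha\le\alpha/2+C_1\alpha\,(K^{-1/3}+K^{-1/2}),$$
which is false for large $K$.

If $\kappa>1/(2C_1)$, the first bound in Theorem 3.1(b) gives
$$(1-\kappa)\alpha\le4\sqrt{D\Lambda/m}\le4(1-\kappa)\alpha\sqrt{2C_1/K},$$
which is again false for large $K$.

For the closed form, Theorem 3.1(a) gives the best descriptor a score of at least $\alpha$. Theorem 3.1(c) gives every blind descriptor a score below $\alpha$. ∎

**Remark 4.1 (Size of the saving).** For constant $\alpha$, the closed-form rule avoids blind descriptors with $\widetilde O((R/\gamma)^{4/3})$ labels. The blind descriptor of Remark 2.1 has zero training hinge loss, with high probability, at all sample sizes up to $(R/\gamma)^2$.

## 5 A Matching Lower Bound

**Theorem 5.1 (Minimax lower bound on diagrams).** There are universal constants $c,D_0>0$ with the following property. Let $D\ge D_0$, $\alpha\in(0,1/4]$ and $\kappa\in[0,1)$. Every rule solving $(\alpha,\kappa)$-selection with confidence $2/3$ needs more than $c\,\Psi(D,\alpha,\kappa)$ labels. This holds for two descriptors, balanced labels, diagrams with at most three points, and the embedding (2.1) at a suitable scale.

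In this section $m$ is the total sample size. The proof is completed in Section 5.4.

### 5.1 Reduction to Sparse Vectors

A *sparse law* is a law on vectors in the unit ball of $\mathbb R^N$ with at most three nonzero coordinates. A *prior* is a distribution over sparse laws. Two priors are *$m$-indistinguishable* if the experiments "draw a law from the prior, then draw $m$ points from it" give samples within total variation distance $1/10$.

**Lemma 5.1 (Realization by diagrams).** Suppose two priors are $m$-indistinguishable. Suppose also that $a_{D/8}\ge\alpha$ for every law in the first, and $a_{D/8}\le\kappa\alpha$ for every law in the second. Then no rule solves $(\alpha,\kappa)$-selection with confidence $2/3$ from $m$ labels in the setting of Theorem 5.1.

*Proof.* Put $r=L/(4N+4)$. Draw $z$ from a sparse law $P$, and draw an independent uniform label $Y$. For each $i$ with $z_i\ne0$, put the point
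$$\big((4i-2+Yz_i/2)\,r,\ (4N+4)\,r\big)$$
in $A$. In (2.1), this point can activate only the two landmarks in its row with birth coordinates $(4i-1)r$ and $(4i-3)r$. Their hat values are $r(1\pm Yz_i)/2$.

Let $\chi$ be the indicator vector of the support of $z$. Then $\|\Phi(A)\|\le R:=r/2$. Omitting unused landmarks, the signed feature is
$$\Big(\tfrac14(Y\chi+z),\ \tfrac14(Y\chi-z),\ Y/\sqrt2\Big).$$
A weight vector $(u+2w,\,u-2w,\,w_0)$ has squared norm $2\|u\|^2+8\|w\|^2+w_0^2$ and score
$$\langle w,z\rangle+Y\big(\tfrac12\langle u,\chi\rangle+w_0/\sqrt2\big).$$
By concavity of $\min\{1,\cdot\}$, averaging over $Y$ shows that $u=0$, $w_0=0$ is optimal. The diagram law therefore has advantage exactly $a_{D/8}(P)$.

Build two descriptors with a common label from independent draws of the two priors, in either order. The two orders give samples within total variation distance $1/5$. Success requires identifying the order, so for some order the success probability is at most $3/5$. ∎

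Both constructions below use a complete binary tree of height $n$. Its root is $o$, its leaves have height $0$, and the children of $v$ are $v0$ and $v1$. Put
$$p_k=\frac1{(k+1)(k+2)},\qquad\text{so that}\quad\sum_{k\ge0}p_k=1 .$$
We describe a data vector $z$ by its score $\langle w,z\rangle$, written as a linear form in variables $h$ attached to the nodes. At height $k$ these variables are related to the weights by $w=G_kh$, for scale factors $G_k$ specified below. Any unassigned probability goes to the zero vector.

### 5.2 The Cost of Detecting Blindness

**Proposition 5.1.** For large $D$, $\alpha\le1/4$ and $m\le cD^{2/3}/\alpha^2$, a prior with $a_D\ge\alpha$ is $m$-indistinguishable from a single sparse law of mean zero.

*Proof.* Let $J\ge2$ be a power of two, and use a tree with $J^2$ leaves and one variable per node. Put $\ell_v=h(v)$ at leaves, and $\ell_v=h(v)-\frac12h(v0)-\frac12h(v1)$ at other nodes. Define $P_0$ as follows.

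- With probability $1/2$, output the form $-h(o)$.
- With probability $p_k/2$, for $0\le k\le n$, output $\ell_v/p_k$ for a uniform node $v$ of height $k$.

The level averages of $\ell_v$ telescope to $h(o)$, so $P_0$ has mean zero. With $G_k=2/p_{k+1}$, every vector lies in the unit ball.

Split the leaves into $J$ blocks of size $J$. Let $S$ contain one independent uniform leaf from each block. Obtain $P_S$ from $P_0$ by multiplying the probability of leaf $i$ by
$$1+4\alpha\big(1/J-\mathbf 1_S(i)\big).$$
These factors are nonnegative and average to one.

Set $h=-J\mathbf 1_S$ on the leaves, and let every other $h(v)$ be the average of its two children. The form $-h(o)$ has score $1$, the internal forms $\ell_v$ have score $0$, and the leaf forms have nonpositive scores. No score exceeds $1$, so
$$\mathbb E_{P_S}\min\{1,\langle w,z\rangle\}=(\mathbb E_{P_S}-\mathbb E_{P_0})\langle w,z\rangle=2\alpha(1-1/J)\ge\alpha .$$
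By Jensen's inequality, $\sum h(v)^2\le2^{-k}J^3$ at height $k$. Hence $\|w\|^2\le CJ^3$. Choose the largest $J$ with $CJ^3\le D$.

For independent $S,S'$, the likelihood ratios satisfy
$$\mathbb E_{P_0}\Big[\frac{dP_S}{dP_0}\frac{dP_{S'}}{dP_0}\Big]=1+\frac{4\alpha^2}{J^2}\big(|S\cap S'|-1\big).$$
The overlap $|S\cap S'|$ is binomial with parameters $(J,1/J)$. Therefore
$$1+\chi^2\big(\mathbb E_SP_S^{\otimes m},P_0^{\otimes m}\big)\le\mathbb E\,e^{4m\alpha^2|S\cap S'|/J^2}\le\exp\big(e^{4m\alpha^2/J^2}-1\big).$$
For $m\le J^2/(400\alpha^2)$ this is below $1.02$. The bound $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ finishes the proof. ∎

### 5.3 The Cost of Tolerance

A *grammar* assigns a finite set of states to each height. Each state $s$ at a positive height has at least one *rule* $s\to(s',s'')$, where $s',s''$ are states one level lower. A *derivation* from a state applies rules downward until it produces a word on the leaves.

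**Lemma 5.2 (A private code with a small grammar).** For every $n\ge0$ there is a grammar of height $n$ with eight leaf states and two distinguished root states $0,1$, such that:

(a) At height $k$ there are at most $B_k:=2^{9+3\sqrt{2k}}$ states and at most $B_k$ rules.

(b) A word derived from $0$ and a word derived from $1$ differ on at least half of the leaves.

(c) Let $x^0,x^1$ be derived from $0,1$ by independent uniform choices of rules. Let $E$ contain each leaf independently with probability $1/128$. With probability at least $31/32$ over $E$, the restrictions $x^0|_E$ and $x^1|_E$ have the same law.

*Proof.* Put $q_t=2^{t+3}$ and $n_t=\sum_{j<t}(j+3)$. Fix injections $s\mapsto(s_1,s_2)$ from $\mathbb F_{q_{t+1}}$ to $\mathbb F_{q_t}^2$. The *share words* of $s$ are
$$(u+s_1y+s_2y^2)_{y\in\mathbb F_{q_t}},\qquad u\in\mathbb F_{q_t}.$$
For uniform $u$, each single entry is uniform. Share words of different secrets agree in at most two positions.

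Let $T$ be the largest index with $n_T\le n$. The grammar is as follows.

- At height $n_t$, for $t\le T$, the states are the elements of $\mathbb F_{q_t}$.
- A state at height $n_{t+1}\le n_T$ has one rule for each of its share words. The rule produces the two halves of that word.
- At heights strictly between $n_t$ and $n_{t+1}\le n_T$, the states are the aligned blocks of share words of the appropriate length. The only rule splits a block in half.
- Above height $n_T$, the states are the elements of $\mathbb F_{q_T}$, with rules $s\to(s,s)$.

(a) At stage $t$ there are $2q_t^2$ share words. Each has at most $q_t/2$ aligned blocks of any given length greater than one. So there are at most $q_t^3$ states and rules at heights $n_t<k\le n_{t+1}$. Since $n_t\ge t^2/2$, this is at most $B_k$.

(b) By induction, words derived from different states at height $n_t$ have relative Hamming distance at least
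$$\prod_{j<t}(1-2/q_j)\ge1-\sum_{j\ge0}2/q_j=\tfrac12 .$$
The repetition above height $n_T$ preserves this bound.

(c) Given $E$, call a leaf *safe* if it is outside $E$. Call a node at height $n_{t+1}$ safe if at most one of its $q_t$ descendants at height $n_t$ is unsafe.

We claim that the revealed symbols below a safe node have a law that does not depend on its state. Given the states of the $q_t$ descendants, their subwords are independent. By induction, the safe descendants contribute fixed laws. The remaining descendant, if there is one, has a uniform state. This proves the claim.

Let $\eta_t$ be the probability that a node at height $n_t$ is unsafe. Then $\eta_0=1/(2q_0^2)$ and $\eta_{t+1}\le q_t^2\eta_t^2/2$. Induction gives $\eta_t\le1/(2q_t^2)$. There are at most $q_T/2$ nodes at height $n_T$, so all of them are safe except with probability $1/(4q_T)\le1/32$. ∎

**Proposition 5.2.** There is a universal $C_0$ with the following property. Let $\alpha,\beta\in(0,1/4]$, $\beta^2D\ge C_0$ and $m\le c\beta D/\alpha^2$. Then there are two $m$-indistinguishable priors such that $a_D\ge\alpha$ throughout the first, while throughout the second the advantage is at most $2\beta\alpha$ at every norm budget.

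*Proof.* Use the grammar of Lemma 5.2, with a variable $h(v,s)$ for each node $v$ and each state $s$ at its height. Let $\rho_k$ be the number of rules at height $k$, with $\rho_0=1$. Put
$$g_k=\frac{2\rho_k}{\beta p_k},\qquad G_k=\frac{4B_{k+1}}{\beta p_{k+1}} .$$
In particular $g_0=4/\beta$.

*Step 1 (the laws).* For a word $x$, define a signal law $Q_x$ as follows.

- With probability $1-\beta$, output the root form $-2h(o,1)$.
- With probability $\beta p_0$, output $g_0h(i,x_i)$ for a uniform leaf $i$.
- With probability $\beta p_k$, for $1\le k\le n$, choose a uniform node $v$ and a uniform rule $s\to(s',s'')$ at height $k$. Output
$$g_k\big[h(v,s)-\tfrac12h(v0,s')-\tfrac12h(v1,s'')\big].$$

Define a masking law $Q$ by first choosing a uniform leaf $i$ and a uniform leaf state $s$. Output $g_0h(i,s)$ with probability $1/(1+g_0)$, and $-h(i,s)$ otherwise. The mask has mean zero. Set
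$$P_x=2\alpha Q_x+(1-2\alpha)Q .$$
We have $g_k\le G_k/2$ for all $k$, and $g_k\le G_{k-1}/2$ for $k\ge1$. So all vectors lie in the unit ball. The two priors are $P_{x^0}$ and $P_{x^1}$.

*Step 2 (words derived from $0$).* Let $-h(v,s)\in[0,1]$ be the least relative Hamming distance between the part of $x$ below $v$ and a word derived from $s$. Every rule form is then nonnegative, and $h(i,x_i)=0$. The root form has score at least $1$ by Lemma 5.2(b). Hence
$$\mathbb E_{Q_x}\min\{1,\langle w,z\rangle\}\ge1-\beta\ge\tfrac12 .$$
Every score under the mask is at most $1$, so the mask contributes its mean, which is zero. Moreover,
$$\|w\|^2\le\sum_{k=0}^n2^{n-k}B_kG_k^2\le C_0\,2^n/\beta^2,$$
because $B_k$ and $1/p_k$ grow subexponentially. Choose the largest $n$ for which the right side is at most $D$. Then $a_D(P_x)\ge\alpha$ and $2^n\ge\beta^2D/(2C_0)$.

*Step 3 (words derived from $1$).* Fix a derivation of $x$ from state $1$. At height $k$, each form it uses has $Q_x$-probability $\beta p_k/(2^{n-k}\rho_k)$. The probability-weighted sum of these forms, including the leaf forms, telescopes to $2h(o,1)$.

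Give weight $1$ to the root form, weight $1-\beta$ to the forms of the derivation, and weight $0$ to all others. The weighted mean is zero and the removed mass is at most $\beta$. By Lemma 2.1, $Q_x$ has advantage at most $\beta$ at every budget. The advantage is convex in the law, and the mask has advantage zero. So $P_x$ has advantage at most $2\alpha\beta$.

*Step 4 (indistinguishability).* Draw a Poisson number of points with mean $8m$. The counts of distinct vectors are then independent, and only the counts of the forms $g_0h(i,s)$ depend on $x$. Such a count has mean $\tau+\tau'\mathbf 1\{s=x_i\}$, where
$$\tau=\frac{m(1-2\alpha)}{2^n(1+g_0)}\ge\frac{m\beta}{10\cdot2^n},\qquad\tau'=\frac{8m\alpha\beta}{2^n}.$$
Thus $\tau'^2/\tau\le640\,m\alpha^2\beta/2^n$, which is as small as we wish when $m\le c\beta D/\alpha^2$.

Let $K_s$ be the law of the eight counts at a leaf carrying symbol $s$. We have
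$$\chi^2\big(\mathrm{Poi}(\tau+\tau'),\mathrm{Poi}(\tau)\big)=e^{\tau'^2/\tau}-1 .$$
For small $c$, every $K_s$ is therefore within total variation distance $2^{-10}$ of $\mathrm{Poi}(\tau)^{\otimes8}$. The pointwise minimum of the eight laws then has mass at least $127/128$. Consequently
$$K_s=\tfrac{127}{128}K^\circ+\tfrac1{128}K_s'$$
for probability laws $K^\circ$ and $K_s'$, where $K^\circ$ does not depend on $s$.

The Poisson sample can thus be generated from $(E,x|_E)$, with $E$ as in Lemma 5.2(c). Its laws under the two priors differ by at most $1/32$. It contains fewer than $m$ points with probability at most $(8e^{-7})^m<0.01$. The laws of an $m$-point sample therefore differ by less than $1/10$. ∎

### 5.4 Proof of Theorem 5.1

By Lemma 5.1, it suffices to construct priors at budget $D'=D/8$.

Suppose first that $\kappa\le1/2$. Proposition 5.1 gives a lower bound of order $D^{2/3}/\alpha^2$. If $\kappa^2D'\ge4C_0$, Proposition 5.2 with $\beta=\kappa/2$ gives one of order $\kappa D/\alpha^2$. If $\kappa^2D'<4C_0$, then $\kappa D\le C\sqrt D\le CD^{2/3}$, so the first bound suffices. In both cases we obtain $c\Psi$.

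Now let $\kappa>1/2$. Put
$$g=(1-\kappa)\alpha,\qquad t=\alpha-2g>0,\qquad\alpha'=\frac{2g}{1-t}\le\min\{\alpha,3g\}.$$
Take the priors of Proposition 5.2 with parameters $D'-1$, $\alpha'$ and $\beta=1/4$. Modify each law so that, with probability $t$, it outputs a new coordinate vector. This does not increase the total variation distance between samples.

Giving the new coordinate weight $1$, the first prior has advantage at least $t+(1-t)\alpha'=\alpha$. The second has advantage at most $t+(1-t)\alpha'/2=\kappa\alpha$. The priors are $m$-indistinguishable for $m\le cD/g^2$, and $\Psi\le2D/g^2$. ∎

**Remark 5.1 (Realization by graphs).** The hard diagrams arise from vertex functions on one seven-vertex tree. Attach three paths of length two to a center of value $0$. On path $i$, give the middle vertex value $d_i$ and the end vertex value $b_i$, where $0<b_i\le d_i$. The finite $H_0$ bars of the lower-star filtration are the pairs $(b_i,d_i)$ with $b_i<d_i$.

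**Limitations.**

- The upper and lower bounds differ by a logarithmic factor.
- The target is the population hinge risk for binary labels. A large advantage guarantees good accuracy, but a small advantage does not exclude an accurate linear classifier that the hinge loss fails to find.
- The closed-form certificate is always valid, but we prove its optimal rate only for blind descriptors. The full range of $\kappa$ uses convex optimization.
- The lower bound uses a single-scale grid whose size grows with $D$. A fixed small grid may need fewer labels.
- The constants are large and we report no experiments. We do not claim that the certificate is informative at the sample sizes of current benchmarks.

**Future work.** The logarithm enters through the control of all discriminant scores at once, and we do not know whether it is needed for a pool of two descriptors. The dependence on the number of classes and the corresponding rate for the logistic loss are also open.

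## Appendix A: Auxiliary results used in the proofs

**Lemma A.1 (Bernstein inequality in Hilbert space; Pinelis, 1994).** Let $X_j$ be independent centered random vectors in a Hilbert space, with $\|X_j\|\le B$ and $\sum_j\mathbb E\|X_j\|^2\le v$. With probability at least $1-2e^{-\Lambda}$,
$$\Big\|\sum_jX_j\Big\|\le\sqrt{2v\Lambda}+\tfrac23B\Lambda .$$

**Lemma A.2 (Intrinsic matrix Bernstein inequality; Tropp, 2015, Theorem 7.7.1).** Let $X_j$ be independent centered symmetric matrices with $X_j\preceq BI$ and $\sum_j\mathbb EX_j^2\preceq V$. Put $v=\|V\|_{\rm op}$. For $t\ge\sqrt v+B/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+Bt/3}\Big).$$

**Lemma A.3 (Margin bound; see Mohri et al., 2018).** Let $\hat P$ be the empirical law of $4m$ i.i.d. points from a law $P$ on the unit ball, and let $\Lambda\ge1$. With probability at least $1-2e^{-\Lambda}$,
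$$|a_D(\hat P)-a_D(P)|\le2\sqrt{D\Lambda/m}.$$

*Proof.* By symmetrization and contraction, each one-sided uniform deviation of $\min\{1,\langle w,z\rangle\}$ has mean at most $2\sqrt{D/(4m)}$. Changing one point changes it by at most $2\sqrt D/(4m)$. By McDiarmid's inequality, it exceeds its mean by more than $\sqrt{D\Lambda/(2m)}$ with probability at most $e^{-\Lambda}$. ∎
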